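# GAUSSIANIZING SINGULAR LATENTS VIA SMOOTHED KL WASSERSTEIN GRADIENT FLOWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Wasserstein gradient flow of the smoothed KL divergence was recently proposed for transporting an autoencoder's latent distribution to the standard Gaussian. It is known to converge when the initial KL divergence is finite. The flow is also defined for singular latent distributions, but it moves them by diffeomorphisms, so their KL divergence stays infinite. We ask which of them it Gaussianizes. We prove that it can fail only if a fixed fraction of the initial mass lies exponentially close to algebraic hypersurfaces of subexponential degree. This gives a sharp threshold in $\mathbb R^d$: the flow converges from every distribution with finite second moment that gives no mass to sets of Hausdorff dimension at most $d-1$, and it can fail in dimension exactly $d-1$. Below the threshold we settle the self-similar case. A self-similar distribution, however small its dimension, is Gaussianized if and only if it does not lie in a hyperplane. Under a non-concentration condition, satisfied by these distributions and by Frostman distributions of exponent above $d-1$, the smoothed KL divergence is $O(t^{-1/3}\log^{5/3}t)$. No randomization of the initial distribution is used.

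## 1 INTRODUCTION

A decoder can serve as a one-step generator once its latent distribution has been made Gaussian. The PC-VAE algorithm of Anonymous (2026) does this by learning the Wasserstein gradient flow (WGF) of $\mathcal F(p)=D_{\rm KL}(p_\epsilon\|q)$, where $q=\mathcal N(0,I)$ and $p_\epsilon$ is a Gaussian smoothing of $p$. That paper constructs the flow for every $p_0$ with finite second moment. Its long-time guarantee, $\mathcal F(p_t)\le D_{\rm KL}(p_0\|q)/2t$, requires $p_0$ to have a density.

A deterministic encoder applied to low-dimensional data need not produce a density. The flow does not create one either. Its velocity field is smooth, so a singular distribution stays singular and keeps its Hausdorff dimension at all finite times. This leads to the following question:

> Which singular latent distributions does the smoothed KL flow carry to the Gaussian, and what prevents it from carrying the others?

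The obstruction turns out to be concentration near hypersurfaces. We identify it by playing two properties of the flow against each other.

a) While $\mathcal F(p_t)$ stays away from zero, the trajectory map expands volume exponentially around a fixed fraction of the mass. This is a form of the known entropy identity that remains meaningful when the entropy is infinite.

b) A gradient flow has finite total kinetic energy, so its trajectories and the Hessians along them change slowly. We show that this confines the points of exponential expansion to a very thin semialgebraic set of subexponential complexity.

Our contributions are the following.

- We prove that non-convergence forces the initial distribution to concentrate near algebraic hypersurfaces (Theorem 1).
- We obtain a polynomial rate for distributions that do not concentrate in this way, with no entropy assumption (Theorem 2).
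- We show that $d-1$ is the sharp dimension threshold. On the line, the flow converges exactly when $p_0$ has no atoms (Theorem 3).
- We determine exactly which self-similar distributions are Gaussianized (Theorem 4).

## 2 RELATED WORKS

**Smoothed and kernel gradient flows.** Mollified entropies underlie the blob method (Carrillo et al., 2019) and fixed-variance mixture variational inference (Huix et al., 2024). The global convergence results closest to ours use entropy as a second Lyapunov functional. Anonymous (2026) does so for the present flow, and our Lemma B.2 is a Lagrangian version of their identity. Lin & Rigollet (2026) do so for spectrally nonnegative interaction energies on closed manifolds, starting from $L^p$ densities. Neither result covers a singular initial distribution. For the Sinkhorn divergence, Hardion & Lacombe (2026) show that a singular Gaussian does not reach a nonsingular Gaussian target.

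**Avoiding saddle points.** In finite dimensions, gradient descent avoids strict saddles from almost every starting point (Lee et al., 2016). For measures, Chizat & Bach (2018) prove that limits are optimal under homogeneity and a separation condition on the initial support. Yamamoto et al. (2025) escape saddles by injecting random perturbations. Our results concern the unperturbed flow from every distribution in an explicit class.

**Smooth dynamics.** That positive Lyapunov exponents and zero entropy force a loss of dimension is a theme of Ledrappier & Young (1985). Bounding volume growth by semialgebraic approximation is due to Yomdin (1987), and Burguet (2020) uses it to relate entropy to the exponents of Lebesgue-typical points. We borrow these ideas, together with the boundary value parameterization of Shilnikov (1967). Our system is non-autonomous, its state space is not compact, and we need a rate, so we prove the required estimate directly.

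**Self-similar measures.** Non-concentration near hyperplanes and subvarieties is studied by Kleinbock et al. (2004) and Bénard et al. (2025). We need a bound that is polynomial in the degree, and we prove one in Appendix F.

## 3 BACKGROUND AND MOTIVATION

Fix $\epsilon\in(0,1)$ and put
$$a=1-\epsilon,\qquad \sigma^2=1-a^2,\qquad \kappa=a/\sigma,\qquad \Lambda=a^4/\sigma^2 .$$
Throughout, $\mathbf z\sim q$ is independent of everything else, and $Kg(x)=\mathbb E[g(ax+\sigma\mathbf z)]$. If $\mathbf x\sim p$, then $p_\epsilon$ is the law of $a\mathbf x+\sigma\mathbf z$. The WGF of $\mathcal F$ is
$$\dot{\mathbf x}_t=v_t(\mathbf x_t),\qquad v_t(x)=-a^2x-aKs_t(x),\qquad s_t=\nabla\log p_{t,\epsilon},\qquad p_t=\mathrm{Law}(\mathbf x_t).\tag{1}$$

We always assume $M:=\mathbb E|\mathbf x_0|^2<\infty$. Consider the semi-implicit Picard iterates
$$\mathbf x^0_t=\mathbf x_0,\qquad \dot{\mathbf x}^{n+1}_t=-a^2\mathbf x^{n+1}_t-aKs^n_t(\mathbf x^n_t),\qquad \mathbf x_0^{n+1}=\mathbf x_0,$$
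where $s^n_t$ is the smoothed score of $\mathbf x^n_t$. By Theorem 2 of Anonymous (2026), they converge in $L^2(\Omega;C([0,T];\mathbb R^d))$ to a solution of (1), for every $T$. "The flow" means this solution.

Appendix B shows that $\mathbf x_t=\Psi_t(\mathbf x_0)$ for diffeomorphisms $\Psi_t$ of $\mathbb R^d$, and that $\mathcal F(p_t)$ decreases to a limit $\mathcal F_\infty\ge0$. It also shows that the log-Jacobian $J_T=\log\det D\Psi_T$ satisfies
$$2\int_0^T\mathcal F(p_t)\,dt\le \mathbb E J_T(\mathbf x_0)+\frac M2,\qquad J_T\le d\Lambda T.\tag{2}$$

**Why a volume bound is not enough.** The points with $J_T\ge cT$ that land in a given ball have exponentially small Lebesgue measure. A singular distribution can nevertheless put all its mass on such a set, and the set itself depends on $p_0$ through (1). We therefore have to control its shape.

A *hypersurface of degree at most $N$* is the real zero set $Z$ of a nonzero polynomial of degree at most $N$. We write $Z^{(r)}=\{x:\operatorname{dist}(x,Z)\le r\}$.

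**Definition.** A finite measure $p$ is *algebraically diffuse* if there are $C_0\ge1$ and $\gamma,\alpha>0$ such that
$$p(Z^{(r)})\le C_0N^\gamma r^\alpha\tag{3}$$
for all $N\ge1$, all $r>0$, and all hypersurfaces $Z$ of degree at most $N$.

## 4 MAIN THEORETICAL RESULTS

Our first result, proved in Appendix C, constrains every failure of convergence.

**Theorem 1.** *Suppose $\mathcal F_\infty>0$. There is $C<\infty$ such that, for every sufficiently large $T$, some hypersurface $Z_T$ of degree at most $\exp(CT^{3/4}\log T)$ satisfies*
$$p_0\Big(\big\{x:\operatorname{dist}(x,Z_T)\le 8e^{-\mathcal F_\infty T/d}\big\}\Big)\ge\frac{\mathcal F_\infty}{4d\Lambda}.$$

**Proof Sketch of Theorem 1:** By (2), a fixed fraction of the mass has $J_T\ge\mathcal F_\infty T$. Energy dissipation bounds the length of a typical trajectory, and the total variation of $Dv_t$ along it, by $O(\sqrt T)$. Such trajectories fit into $\exp(O(T^{3/4}\log T))$ tubes of width of order $T^{-1/4}$.

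In each tube we cut time into $O(T^{3/4})$ blocks on which the equation is close to a constant symmetric linear system. On a block, we prescribe the contracting coordinates at the start and the expanding coordinates at the end. The solution is then a bounded holomorphic function of these data, even if the block is long. Taylor truncation describes the expanding points by polynomial inequalities in $O(T^{3/4})$ auxiliary variables. Eliminating those variables bounds the degree of the boundary of this set. The set has exponentially small volume, so all of it lies near its boundary. □

The same construction gives a rate (Appendix D).

**Theorem 2.** *If $p_0$ satisfies (3), then*
$$\mathcal F(p_t)\le C\,t^{-1/3}(\log t)^{5/3}\qquad(t\ge2),$$
*where $C$ depends only on $d,\epsilon,M,C_0,\gamma,\alpha$. In particular, $W_2(p_t,q)\to0$.*

**Proof Sketch of Theorem 2:** Let $\ell=1+\int_0^T\|\dot{\mathbf x}_t\|_{L^2}dt$. The construction above and (3) give $\mathbb EJ_T\le C\sqrt{\ell T}\log T$. A weighted energy estimate bounds $\ell^2$ by $C(1+\int_0^T\mathcal F)\log T$. Together with (2), these give a closed inequality for $\int_0^T\mathcal F$. □

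We next locate the dimension threshold (Appendix E).

**Theorem 3.**

*(a) If $p_0(E)=0$ for every Borel set $E$ of Hausdorff dimension at most $d-1$, then $W_2(p_t,q)\to0$.*

*(b) If $p_0(B(x,r))\le Cr^{d'}$ for all $x,r$ and some $d'>d-1$, then $p_0$ is algebraically diffuse, and the rate of Theorem 2 holds.*

*(c) The threshold is sharp. The flow does not converge to $q$, even weakly, if $p_0$ is supported in an affine hyperplane. The same holds if $p_0$ is $O(d)$-invariant and gives positive mass to a sphere centered at the origin.*

*(d) If $d=1$, then $W_2(p_t,q)\to0$ if and only if $p_0$ has no atoms.*

Low dimension does not by itself prevent convergence. A distribution $\mu$ is *self-similar* if $\mu=\sum_i\pi_i(g_i)_\#\mu$ for finitely many contracting similarities $g_i$ and positive weights $\pi_i$. Rotations and overlaps are allowed.

**Theorem 4.** *Let $p_0$ be self-similar. Then $W_2(p_t,q)\to0$ if and only if $p_0$ is not supported in an affine hyperplane. In that case $p_0$ is algebraically diffuse, and the rate of Theorem 2 holds.*

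**Proof Sketch of Theorem 4:** A nearly flat set misses a fixed fraction of the mass at each scale. Away from the zeros of a polynomial of degree $O(N^2)$ in one fewer variable, a hypersurface of degree $N$ consists locally of at most $N$ nearly flat sheets. Induction on the number of variables gives (3). The details are in Appendix F. □

## 5 EXAMPLES

Table 1 lists some consequences. In its last two rows, $\mu_S$ is the uniform distribution on the sphere of radius $\sqrt d$.

Table 1: Long-time behavior of the flow.

| Initial distribution | Feature | Converges to $q$? |
|---|---|---|
| Any density with finite second moment | KL divergence may be infinite | Yes |
| Natural measure on the Koch curve, $d=2$ | Remains on a curve at all times | Yes, at a polynomial rate |
| Self-similar measure of $d+1$ homotheties of ratio $c$, centered at the vertices of a simplex | Dimension at most $\log(d+1)/\log(1/c)$ | Yes, at a polynomial rate |
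| $\mu_S$ | Mean zero and identity covariance | No |
| $(1-\eta)q+\eta\mu_S$, $0<\eta<1$ | Full support, within $\eta$ of $q$ in total variation | No |

## 6 CONCLUSIONS

Finite entropy is not needed for the smoothed KL flow to reach the Gaussian. It is enough that the latent distribution does not concentrate near hypersurfaces. This holds automatically above dimension $d-1$, and it also holds for fractal distributions of arbitrarily small dimension.

**Limitations and Future Work.** Our results concern the exact population flow, with no estimation or approximation error. We do not claim that the exponent $1/3$ is optimal, and the known $O(1/t)$ bound is better when the initial KL divergence is finite. For $d\ge2$, Theorem 1 gives a necessary condition for failure and not a characterization. In particular, it does not decide what happens to a non-symmetric distribution on a curved algebraic submanifold.

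## A AUXILIARY RESULTS

We use the following known results.

**Lemma A.1** (Gross, 1975; Talagrand, 1996). *For a smooth positive density $p$ with finite second moment,*
$$W_2^2(p,q)\le2D_{\rm KL}(p\|q)\le\mathbb E_p|\nabla\log(p/q)|^2.$$

**Lemma A.2** (Anonymous, 2026, Lemma F.2). *If distributions $\mu_n$ with finite second moments satisfy $W_2(\mu_{n,\epsilon},q)\to0$, then $W_2(\mu_n,q)\to0$.*

Together, these show that $\mathcal F_\infty=0$ implies $W_2(p_t,q)\to0$.

**Lemma A.3** (Quantifier elimination; Renegar, 1992). *Let $S\subset\mathbb R^d$ be the projection of a subset of $\mathbb R^{d+k}$ defined by $l$ polynomial inequalities of degree at most $m$, where $m\ge2$. Then $S$ is a Boolean combination of sign conditions on nonzero polynomials whose degrees sum to at most $(lm)^{cdk}$, with $c$ an absolute constant.*

In particular, $\partial S$ lies in the zero set of the product of these polynomials.

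**Lemma A.4** (Wongkew, 1993). *If $Z$ is a hypersurface of degree at most $N$ and $0<r\le R$, then $\operatorname{vol}(Z^{(r)}\cap B(0,R))\le C_dN^drR^{d-1}$.*

**Lemma A.5** (Mattila, 1995, Theorem 6.9). *For a finite Borel measure $\mu$ and $d'>0$, the set where $\limsup_{r\to0}r^{-d'}\mu(B(x,r))=\infty$ has zero $d'$-dimensional Hausdorff measure.*

## B REGULARITY AND VOLUME EXPANSION

**Notation.** Let $\mathbf y_t=a\mathbf x_t+\sigma\mathbf z$. Norms of derivatives are operator norms. Unless stated otherwise, $C$ depends only on $d,\epsilon,M$, and $C_d$ only on $d$. Constants $C_T$ may also depend on $T$ and on the solution. They serve only to justify differentiation and integration. Convexity of the KL divergence gives $\mathcal F(p_0)\le C$.

**Lemma B.1.** *The field $v_t$ generates diffeomorphisms $\Psi_t$ of $\mathbb R^d$ with $\mathbf x_t=\Psi_t(\mathbf x_0)$. Write $x_t=\Psi_t(x)$ and $A_t(x)=Dv_t(x_t)$.*

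1. *At real points, $Dv_t$ is symmetric and $Dv_t\preceq\Lambda I$.*
2. *Each $v_t$ extends holomorphically to $\mathbb C^d$. There is a continuous function $b_t(x)\ge1$ with $\mathbb E\,b_t(\mathbf x_t)^2\le C$ such that*
$$\|Dv_t(x+w)\|,\ \|D^2v_t(x+w)\|\le b_t(x)\qquad(x\in\mathbb R^d,\ w\in\mathbb C^d,\ |w|\le1).$$
3. *$A_t(x)$ is $C^1$ in $t$, and $\mathbb E\|\dot A_t(\mathbf x_0)\|\le C\|\dot{\mathbf x}_t\|_{L^2}$.*
4. *$\frac d{dt}\mathcal F(p_t)=-\mathbb E|\dot{\mathbf x}_t|^2$.*

*Proof.* Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$, so that $p_{t,\epsilon}(y)=\mathbb E\phi_\sigma(y-a\mathbf x_t)$. Differentiation gives Tweedie's formulas
$$s_t(y)=-\sigma^{-1}\mathbb E[\mathbf z\mid\mathbf y_t=y],\qquad Ds_t(y)=\sigma^{-2}\big(\operatorname{Cov}(\mathbf z\mid\mathbf y_t=y)-I\big).\tag{4}$$
Conditioning on $\mathbf y_t=y$ reweights by a decreasing function of $|y-a\mathbf x_t|^2$, which can only lower its mean:
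$$\mathbb E\big[|y-a\mathbf x_t|^2\mid\mathbf y_t=y\big]\le\mathbb E|y-a\mathbf x_t|^2.\tag{5}$$
Hence
$$|s_t(y)|\le\sigma^{-2}\big(|y|+\|\mathbf x_t\|_{L^2}\big).\tag{6}$$
For $t\le T$, both $\|Ds_t(y)\|$ and $|\log p_{t,\epsilon}(y)|$ are at most $C_T(1+|y|^2)$, by (5) and Jensen's inequality respectively. All these functions are jointly continuous in $(t,y)$.

For $g$ of polynomial growth, a Gaussian change of variables gives
$$Kg(x+w)=\mathbb E\Big[g(ax+\sigma\mathbf z)\exp\Big(\kappa\sum_iw_i\mathbf z_i-\frac{\kappa^2}2\sum_iw_i^2\Big)\Big].$$
The right side is entire in $w$, and the exponential has $L^2$ norm $e^{\kappa^2|w|^2/2}$. Cauchy–Schwarz and Cauchy's estimates therefore give
$$\|D^jKg(x+w)\|\le C\big(K|g|^2(x)\big)^{1/2}\qquad(j\le2,\ |w|\le1).\tag{7}$$
Thus $v$ is smooth in $x$, with jointly continuous derivatives. It grows at most linearly by (6), so it generates a global flow. Part 1 follows from (4) and $Dv_t=-a^2I-a^2KDs_t$.

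For part 2, take $b_t=C(1+(K|s_t|^2)^{1/2})$ and apply (7). By (4), $\mathbb E\,K|s_t|^2(\mathbf x_t)=\mathbb E|s_t(\mathbf y_t)|^2\le d/\sigma^2$.

Since $|\dot{\mathbf x}_t|\le C_T(1+|\mathbf x_t|)$, we can differentiate $p_{t,\epsilon}(y)$ in time:
$$f_t(y):=\partial_t\log p_{t,\epsilon}(y)=\kappa\,\mathbb E[\langle\mathbf z,\dot{\mathbf x}_t\rangle\mid\mathbf y_t=y].$$
This function is jointly continuous, and $|f_t(y)|\le C_T(1+|y|^2)$ by (5). Independence of $\mathbf z$ and conditional Jensen give
$$\mathbb Ef_t(\mathbf y_t)=0,\qquad\mathbb Ef_t(\mathbf y_t)^2\le\kappa^2\,\mathbb E|\dot{\mathbf x}_t|^2.\tag{8}$$

Put $U_t=K\log(p_{t,\epsilon}/q)$. Then $\nabla U_t=-v_t$ and $\partial_tU_t=Kf_t$. All spatial derivatives of $U$ are $C^1$ in $(t,x)$, because they can be placed on the Gaussian kernel. Consequently,
$$\dot A_t(x)=D^2v_t(x_t)\dot x_t-D^2Kf_t(x_t).$$
Part 3 follows from part 2, (7), (8) and Cauchy–Schwarz.

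Finally, $\mathcal F(p_t)=\mathbb EU_t(\mathbf x_t)$ and $\frac d{dt}U_t(\mathbf x_t)=-|\dot{\mathbf x}_t|^2+Kf_t(\mathbf x_t)$. This derivative is dominated by the integrable variable $C_T(1+\sup_{t\le T}|\mathbf x_t|^2)$. Taking expectations and using (8) proves part 4. □

**Lemma B.2.** *The inequalities (2) hold.*

*Proof.* Liouville's formula gives $J_T(x)=\int_0^T\operatorname{div}v_t(x_t)\,dt$, which is at most $d\Lambda T$ by Lemma B.1.

Let $u_t(y)=s_t(y)+y$, so that $v_t=-aKu_t$. Gaussian integration by parts and (4) give
$$\sigma\,\mathbb E\operatorname{div}u_t(\mathbf y_t)=\mathbb E\langle\mathbf z,u_t(\mathbf y_t)\rangle=-\sigma\,\mathbb E\langle s_t(\mathbf y_t),u_t(\mathbf y_t)\rangle.$$
Using $a\mathbf x_t=\mathbf y_t-\sigma\mathbf z$, we obtain
$$\begin{aligned}\mathbb E\big[\operatorname{div}v_t(\mathbf x_t)-\langle\mathbf x_t,v_t(\mathbf x_t)\rangle\big]&=\mathbb E\big[-a^2\operatorname{div}u_t(\mathbf y_t)+\langle\mathbf y_t-\sigma\mathbf z,u_t(\mathbf y_t)\rangle\big]\\&=\mathbb E\big\langle(a^2+\sigma^2)s_t(\mathbf y_t)+\mathbf y_t,\,u_t(\mathbf y_t)\big\rangle\\&=\mathbb E|u_t(\mathbf y_t)|^2\ \ge\ 2\mathcal F(p_t),\end{aligned}$$
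where the last step is Lemma A.1. All integrands have at most quadratic growth, so we may integrate in time. This gives
$$\mathbb EJ_T(\mathbf x_0)\ge2\int_0^T\mathcal F(p_t)\,dt+\tfrac12\big(\mathbb E|\mathbf x_T|^2-M\big).\qquad\square$$

## C PROOF OF THEOREM 1

For $T\ge2$ and $x\in\mathbb R^d$, define
$$\mathsf L(x)=\int_0^T\big(|\dot x_t|+\|\dot A_t(x)\|\big)dt,\qquad \mathsf H(x)=|x|+\int_0^T\big(b_t(x_t)+|\dot x_t|^2\big)dt,$$
and let $G(L,H)=\{x:\mathsf L(x)\le L,\ \mathsf H(x)\le H\}$. The following deterministic estimate is the main step.

**Proposition C.1.** *Let $1\le L\le H$, $H\ge2$ and $\lambda\in\mathbb R$. There is a hypersurface $Z$ of degree at most $\exp(C_d\sqrt{LH}\log H)$ such that every $x\in G(L,H)$ with $J_T(x)\ge\lambda$ satisfies $\operatorname{dist}(x,Z)\le8e^{-\lambda/d}$.*

*Proof.* We may assume that $G=G(L,H)$ is nonempty. Then $T\le H$, since $b_t\ge1$. Put $\rho=\frac14\sqrt{L/H}\le\frac14$.

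**Step 1: covering by tubes.** Let $r=\rho/32$ and $j_*=\lfloor L/r\rfloor$. A trajectory starting in $G$ has length at most $L$, and satisfies
$$|x_t|\le2H,\qquad |x_t-x_{t'}|\le\sqrt{H|t-t'|}.$$
For $0\le j\le j_*$, let $t_j$ be the first time its length reaches $jr$, or $T$ if there is no such time. Set $t_{j_*+1}=T$. Round $t_j$ down to a multiple $t'_j$ of $r^2/H$. Round $x_{t_j}$ to a point $c_j$ of a fixed $r$-net of the ball of radius $2H$. Call $(t'_j,c_j)_{j\le j_*}$ the code of $x$.

Given $t\in[0,T]$, take the largest $j\le j_*$ with $t'_j\le t$. Then $t\in[t'_j,t_{j+1}]$, so $|x_t-x_{t_j}|\le r$ and $|x_t-c_j|\le2r$. Two trajectories with the same code therefore stay within $4r=\rho/8$ of each other.

Since $L/r=128\sqrt{LH}$ and $1/r\le128\sqrt H$, the number of codes is at most
$$\big[(1+H^2/r^2)(1+4H/r)^d\big]^{j_*+1}\le\exp(C_d\sqrt{LH}\log H).$$
Degrees add under unions of hypersurfaces. It thus suffices to fix $\bar x\in G$ and prove the proposition with $G$ replaced by the tube
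$$\mathcal T=\Big\{x:\sup_{t\le T}|x_t-\bar x_t|\le\rho/8\Big\}.$$

**Step 2: cutting time into blocks.** Write $\beta_t=b_t(\bar x_t)$ and $A_t=A_t(\bar x)$, and let $k=\lceil4\sqrt{LH}\rceil$. Cut $[0,T]$ into $n\le2k$ blocks on each of which $\int\beta_t\,dt\le H/k$ and $\int\|\dot A_t\|\,dt\le L/k$. Each block has duration at most $H/k$, because $\beta_t\ge1$.

Fix a block $[\tau,\tau']$ and put $A=A_\tau$. The deviation $w_t$ of a solution from $\bar x_t$ satisfies
$$\dot w_t=Aw_t+R_t(w_t),\qquad R_t(w)=v_t(\bar x_t+w)-v_t(\bar x_t)-Aw.\tag{9}$$
The map $R_t$ is holomorphic and vanishes at $0$. On the complex ball $|w|\le\rho$, it has Lipschitz constant at most $\theta_t=\rho\beta_t+\|A_t-A\|$. Moreover,
$$\int_\tau^{\tau'}\theta_t\,dt\le\frac{\rho H}k+\frac{HL}{k^2}\le\frac18.\tag{10}$$

**Step 3: bounded holomorphic coordinates on a block.** Since $A$ is symmetric, we can let $\Pi_+$ be the orthogonal projection onto its positive eigenspaces and put $\Pi_-=I-\Pi_+$. Then
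$$\|e^{hA}\Pi_-\|\le1,\qquad\|e^{-hA}\Pi_+\|\le1\qquad(h\ge0).$$
For $\xi\in\mathbb C^d$ with $|\xi|<\rho/2$, consider the equation
$$\begin{aligned}w_t={}&e^{(t-\tau)A}\Pi_-\xi+e^{(t-\tau')A}\Pi_+\xi\\&+\int_\tau^te^{(t-h)A}\Pi_-R_h(w_h)\,dh-\int_t^{\tau'}e^{(t-h)A}\Pi_+R_h(w_h)\,dh.\end{aligned}\tag{11}$$
By variation of constants, it is equivalent to (9) with the boundary condition $\Pi_-w_\tau+\Pi_+w_{\tau'}=\xi$.

The first line of (11) has norm at most $|\xi|$. By (10), the right side maps the set of continuous paths with $\sup_t|w_t|\le\rho$ into itself, with contraction constant $1/8$. Let $W_t(\xi)$ be its unique fixed point in this set. The iterates starting from zero are holomorphic in $\xi$, are real for real $\xi$, and converge uniformly. Hence $W_t$ is holomorphic and real for real $\xi$.

The block's contribution to the log-Jacobian,
$$\Phi(\xi)=\int_\tau^{\tau'}\operatorname{div}v_t\big(\bar x_t+W_t(\xi)\big)\,dt,$$
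has the same two properties, and $|\Phi|\le dH$. We write $W^i$ and $\Phi_i$ for these objects on the $i$th block.

**Step 4: polynomial approximation.** Let $m$ be the least integer such that
$$\eta:=2^{-m}\le(16\,ndHe^H)^{-1}.$$
Then $m\le C_dH$. Let $P_i^{\rm in}$, $P_i^{\rm out}$ and $Q_i$ be the degree-$m$ Taylor polynomials at $0$ of the initial value of $W^i$, the final value of $W^i$, and $\Phi_i$.

If a holomorphic function is bounded by $B$ on $|\xi|<\rho/2$, its homogeneous term of degree $j$ is bounded by $2^{-j}B$ on $|\xi|\le\rho/4$. On this smaller ball, the truncation errors are therefore at most $\eta$ for $P_i^{\rm in}$ and $P_i^{\rm out}$, and at most $dH\eta$ for $Q_i$.

Let $S$ be the set of $x\in\mathbb R^d$ for which there exist $\xi_1,\dots,\xi_n\in\mathbb R^d$ with
$$\begin{gathered}|\xi_i|\le\rho/4\quad(i\le n),\qquad|x-\bar x-P_1^{\rm in}(\xi_1)|\le2\eta,\\|P_i^{\rm out}(\xi_i)-P_{i+1}^{\rm in}(\xi_{i+1})|\le2\eta\quad(i<n),\qquad\sum_{i=1}^nQ_i(\xi_i)\ge\lambda-1.\end{gathered}\tag{12}$$

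Every $x\in\mathcal T$ with $J_T(x)\ge\lambda$ belongs to $S$. Indeed, let $\xi_i$ be the boundary data of $w_t=x_t-\bar x_t$ on block $i$. Then $|\xi_i|\le\rho/4$, and uniqueness gives $w_t=W^i_t(\xi_i)$ on that block. In particular, $\sum_i\Phi_i(\xi_i)=J_T(x)$. The truncation bounds and $ndH\eta\le1/16$ now give (12).

**Step 5: the set $S$ has small volume.** Take $x\in S$, with witnesses $\xi_i$. Define $y_t=\bar x_t+W^i_t(\xi_i)$ on block $i$. This path solves $\dot y_t=v_t(y_t)$ inside each block and stays within $1/4$ of $\bar x_t$. Its $n-1$ jumps and its initial error $|y_0-x|$ are each at most $4\eta$.

As long as $|x_t-y_t|\le1/2$, both points lie in the unit ball around $\bar x_t$, where $v_t$ is $\beta_t$-Lipschitz. Grönwall's inequality then gives
$$|x_t-y_t|\le4n\eta e^H\le\frac1{4dH}\le\frac18.$$
By continuation, this bound holds on all of $[0,T]$. Since $\operatorname{div}v_t$ is $d\beta_t$-Lipschitz on the same ball,
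$$J_T(x)\ge\sum_i\Phi_i(\xi_i)-\frac14\ge\lambda-2,\qquad|\Psi_T(x)-\bar x_T|\le1.$$
The map $\Psi_T$ is injective, so the change of variables formula yields
$$\operatorname{vol}(S)\le e^{2-\lambda}\operatorname{vol}(B(0,1)).$$
Thus $S$ contains no ball of radius $8e^{-\lambda/d}$, and every point of $S$ is within that distance of $\partial S$.

**Step 6: the degree of the boundary.** After squaring the norms, (12) consists of $2n+1$ polynomial inequalities of degree at most $2m$, with $nd$ auxiliary variables. By Lemma A.3, $\partial S$ lies in a hypersurface of degree at most
$$\big(2m(2n+1)\big)^{cd^2n}\le\exp(C_d\sqrt{LH}\log H).\qquad\square$$

**Typical trajectories.** Put
$$\ell=1+\int_0^T\|\dot{\mathbf x}_t\|_{L^2}\,dt,\qquad H_0=T+\ell,\qquad\mathsf j(x)=\Big\lceil\max\big(\mathsf L(x)/\ell,\ \mathsf H(x)/H_0\big)\Big\rceil.$$
Lemma B.1 gives $\int_0^\infty\mathbb E|\dot{\mathbf x}_t|^2dt\le\mathcal F(p_0)\le C$. It also gives $\mathbb E\,\mathsf L(\mathbf x_0)\le C\ell$ and $\mathbb E\,\mathsf H(\mathbf x_0)\le CT$. Hence
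$$\ell\le C\sqrt T,\qquad H_0\le CT,\qquad\mathbb E\,\mathsf j(\mathbf x_0)\le C.\tag{13}$$
For each integer $j\ge1$, Proposition C.1 applies to $\{\mathsf j\le j\}=G(j\ell,jH_0)$, with degree bound
$$N_j=\exp\big(C_d\,j\sqrt{\ell H_0}\log(jH_0)\big).\tag{14}$$

*Proof of Theorem 1.* By (2),
$$2\mathcal F_\infty T-\frac M2\le\mathbb EJ_T(\mathbf x_0)\le\mathcal F_\infty T+d\Lambda T\,p_0(J_T\ge\mathcal F_\infty T).$$
For $T\ge M/\mathcal F_\infty$, the last probability is therefore at least $\mathcal F_\infty/(2d\Lambda)$. By (13) and Markov's inequality, there is $j$, independent of $T$, such that $p_0(\mathsf j>j)\le\mathcal F_\infty/(4d\Lambda)$.

Apply Proposition C.1 to $G(j\ell,jH_0)$ with $\lambda=\mathcal F_\infty T$. The resulting neighborhood has the required mass. By (13) and (14), $\log N_j=O(T^{3/4}\log T)$. □

## D PROOF OF THEOREM 2

Here $C$ may also depend on $C_0,\gamma,\alpha$. For integers $1\le j\le T$, define $\lambda_j$ by
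$$C_0N_j^\gamma\big(8e^{-\lambda_j/d}\big)^\alpha=T^{-2}.$$
By (13) and (14), $\lambda_j\le Cj\sqrt{\ell T}\log T$. Proposition C.1 and (3) show that the set
$$\mathcal B=\bigcup_{j\le T}\{\mathsf j=j,\ J_T\ge\lambda_j\}$$
has $p_0(\mathcal B)\le1/T$. On $\mathcal B$, and wherever $\mathsf j>T$, we use $J_T\le d\Lambda T$. This gives the pointwise bound
$$J_T\le C\,\mathsf j\sqrt{\ell T}\log T+d\Lambda T\,\mathbf 1_{\mathcal B}+d\Lambda\,\mathsf j.$$

Set $Y=1+\mathcal F(p_0)+\int_0^T\mathcal F(p_t)\,dt$. Taking expectations and using (2), we obtain
$$Y\le C\sqrt{\ell T}\log T.\tag{15}$$
On the other hand, Lemma B.1(4) and integration by parts give
$$\int_0^T(1+t)\,\mathbb E|\dot{\mathbf x}_t|^2dt=\mathcal F(p_0)-(1+T)\mathcal F(p_T)+\int_0^T\mathcal F(p_t)\,dt\le Y.$$
By Cauchy–Schwarz, $\ell\le1+\sqrt{Y\log(1+T)}\le C\sqrt{Y\log T}$.

Substituting in (15) gives $Y\le CY^{1/4}T^{1/2}(\log T)^{5/4}$, and hence $Y\le CT^{2/3}(\log T)^{5/3}$. Monotonicity gives $\mathcal F(p_T)\le Y/T$, which is the stated rate. Lemmas A.1 and A.2 give convergence in $W_2$. □

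## E PROOF OF THEOREM 3

**Lemma E.1.** *Let $\mu$ be a finite measure with finite second moment. If $\mu(B(x,r))\le Cr^{d'}$ for all $x,r$, with $d'>d-1$, then $\mu$ is algebraically diffuse.*

*Proof.* Constants here may depend on $\mu$. It suffices to consider $r\le1$. For $R\ge1$, Fubini's theorem and Lemma A.4 give
$$\mu\big(Z^{(r)}\cap B(0,R)\big)\le C_dr^{-d}\int_{Z^{(2r)}\cap B(0,2R)}\mu(B(y,r))\,dy\le CN^dR^{d-1}r^{d'-d+1}.$$
The mass outside $B(0,R)$ is at most $C/R^2$. Choosing $R=r^{-(d'-d+1)/(d+1)}$ gives (3), with $\gamma=d$ and $\alpha=2(d'-d+1)/(d+1)$. □

This proves **part (b)**.

**Part (a).** Consider the increasing Borel sets
$$E_k=\{x:p_0(B(x,r))\le kr^{d-1+1/k}\text{ for all }r>0\}.$$
A point outside their union satisfies $\limsup_{r\to0}r^{-d'}p_0(B(x,r))=\infty$ for every $d'>d-1$. By Lemma A.5, these points form a set of dimension at most $d-1$. Thus $p_0(E_k)\to1$.

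A ball of radius $r$ that meets $E_k$ lies in a ball of radius $2r$ centered in $E_k$. Lemma E.1 therefore applies to the restriction of $p_0$ to $E_k$.

Suppose $\mathcal F_\infty>0$, and fix $k$ with $p_0(E_k^c)<\mathcal F_\infty/(8d\Lambda)$. By (3), the part of $E_k$ in the neighborhood supplied by Theorem 1 has mass at most
$$C_0\,8^\alpha\exp\big(\gamma CT^{3/4}\log T-\alpha\mathcal F_\infty T/d\big).$$
This tends to zero, contradicting Theorem 1. Hence $\mathcal F_\infty=0$.

**Part (c).** Let $m_t(y)=\mathbb E[\mathbf x_t\mid\mathbf y_t=y]$. By (4), $v_t(x)=\Lambda x-\kappa^2Km_t(x)$. For a unit vector $e$, put $h_t=\langle e,\mathbf x_t\rangle$. Then
$$\frac12\frac d{dt}\operatorname{Var}(h_t)=\Lambda\operatorname{Var}(h_t)-\kappa^2\operatorname{Var}\big(\mathbb E[h_t\mid\mathbf y_t]\big)\le\Lambda\operatorname{Var}(h_t).$$
If $p_0$ lies in a hyperplane with normal $e$, then $h_t$ is almost surely constant at each time. This rules out weak convergence to $q$.

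Now let $p_0$ be $O(d)$-invariant. By induction, each Picard iterate is an equivariant function of $\mathbf x_0$ and has an invariant law. The limit laws $p_t$ are invariant, so $v_t$ and $\Psi_t$ are equivariant. Thus $|\Psi_t(x)|$ depends only on $|x|$.

If $|\mathbf x_0|$ has an atom of mass $\eta>0$, then so does $|\mathbf x_t|$ for every $t$. Weak convergence to the continuous law of $|\mathbf z|$ would imply uniform convergence of the distribution functions, which is impossible.

**Part (d).** The map $\Psi_t$ preserves the masses of atoms, so an atom prevents convergence as above.

Suppose $p_0$ has no atoms. Its quantile function $X_0$ is strictly increasing, and $X_t=\Psi_t\circ X_0$ is the quantile function of $p_t$. Lemma A.1 and $\mathcal F(p_t)\le\mathcal F(p_0)$ bound the second moments uniformly in $t$.

Fix $\eta\in(0,1/2)$. There is then $R$ such that $|X_t|\le R$ on $[\eta/2,1-\eta/2]$ for all $t$. By (6) and (7), $|v_t''|\le C_\eta$ on $[-R,R]$, again for all $t$.

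For $0<h<\eta/2$ and $u\in[\eta,1-\eta]$, let $g_t(u)=X_t(u+h)-X_t(u)\in(0,2R]$. Then
$$\partial_t\log g_t(u)\ge v_t'(X_t(u))-C_\eta g_t(u),\qquad\int_\eta^{1-\eta}g_t(u)\,du\le2Rh.$$
Also $g_*:=\inf_ug_0(u)>0$, since every interval $[u,u+h]$ contains one of finitely many grid intervals of length $h/2$. Integrate in $t$ and $u$, and use $J_T\le\Lambda T$ for the remaining quantiles. This gives
$$\mathbb EJ_T(\mathbf x_0)\le\log(2R/g_*)+2C_\eta RhT+2\eta\Lambda T.$$
By (2), $\mathcal F_\infty\le C_\eta Rh+\eta\Lambda$. Let $h\to0$ and then $\eta\to0$. □

## F PROOF OF THEOREM 4

By Theorems 2 and 3(c), it suffices to prove (3) for a self-similar measure $\mu=\sum_i\pi_i(g_i)_\#\mu$ whose support $X$ lies in no hyperplane. Constants here may depend on $\mu$.

The set $X=\bigcup_ig_i(X)$ is compact. Let $\Delta$ be its diameter and $\omega>0$ its least width over all directions. After iterating the self-similarity relation, we may assume that all contraction ratios lie in $[c,\omega/(10\Delta)]$, for some $c>0$.

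Put $\vartheta=\omega/(4\Delta)$. Call a set $\Sigma$ *flat* if there is a unit vector $e$ with
$$|\langle e,y-y'\rangle|\le\vartheta|y-y'|\qquad\text{for all }y,y'\in\Sigma.$$
Flatness is preserved by similarities and by taking closures.

**Lemma F.1.** *The function $h(r)=\sup_{\Sigma\text{ flat}}\mu(\Sigma^{(r)})$ satisfies $h(r)\le Cr^{\alpha_0}$ for some $\alpha_0>0$.*

*Proof.* Let $\Sigma$ be closed and flat with vector $e$, and let $r\le\omega/10$. We claim that some $g_i(X)$ misses $\Sigma^{(r)}$.

Otherwise every point of $X$ is within $\omega/5$ of $\Sigma$. Choose $x,x'\in X$ with $\langle e,x-x'\rangle\ge\omega$, and points $y,y'\in\Sigma$ within $\omega/5$ of them. Then
$$3\omega/5\le\langle e,y-y'\rangle\le\vartheta\cdot2\Delta=\omega/2,$$
a contradiction.

Self-similarity now gives $h(r)\le(1-\min_i\pi_i)\,h(r/c)$ for $r\le\omega/10$. Iterating and using $h\le1$ proves the lemma. □

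**Lemma F.2.** *Let $P\in\mathbb R[x_1,\dots,x_k]$ be irreducible, of degree at most $N$, and of positive degree in $x_k$. There is a nonzero $\widetilde P\in\mathbb R[x_1,\dots,x_{k-1}]$ of degree at most $CN^2$ with the following property. In any open ball of $\mathbb R^d$ on which $\widetilde P$ has no zero, the set $\{P=0\}$ is covered by at most $N$ flat sets.*

*Proof.* Fix a finite set $\mathcal E$ of unit vectors such that every unit vector $\nu$ satisfies $\langle\nu,e\rangle^2>1-\vartheta^2$ for some $e\in\mathcal E$. Put
$$Q_e=\langle\nabla P,e\rangle^2-(1-\vartheta^2)|\nabla P|^2.$$
Let $\widetilde P$ be the product of the following polynomials:

- the leading coefficient of $P$ in $x_k$;
- the resultant $\operatorname{Res}_{x_k}(P,\partial_kP)$;
- the resultants $\operatorname{Res}_{x_k}(P,Q_e)$, for those $e\in\mathcal E$ with $P\nmid Q_e$.

Irreducibility makes every factor nonzero, and the total degree is at most $CN^2$.

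Take a ball on which $\widetilde P$ has no zero, and project it along the $x_k$ axis. Over this convex projection, $P$ has constant degree and simple roots as a polynomial in $x_k$. Its real zero set there is a union of at most $N$ smooth graphs, each with nonzero normal $\nabla P$.

Fix one graph, and choose $e\in\mathcal E$ with $Q_e>0$ at one of its points. Then $P\nmid Q_e$. The corresponding resultant does not vanish, so $Q_e$ has no zero on the graph. By connectedness, $Q_e>0$ on all of it.

By the mean value theorem, each chord of the graph is parallel to a tangent vector at some point of the graph. It is therefore orthogonal to a unit vector $\nu$ with $\langle\nu,e\rangle^2>1-\vartheta^2$. This shows that the graph is flat. □

*Proof of Theorem 4.* We prove (3) for polynomials in $x_1,\dots,x_k$, by induction on $k$. We may assume $r<1$. For $k=1$, the zero set consists of at most $N$ hyperplanes, and Lemma F.1 applies.

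Let $k\ge2$. At the cost of a factor $N$, we may assume that the polynomial $P$ is irreducible. If it does not involve $x_k$, the induction hypothesis applies. Otherwise let $Z=\{P=0\}$ and $\widetilde Z=\{\widetilde P=0\}$, with $\widetilde P$ from Lemma F.2.

Iterate the self-similarity relation, stopping each composition when its ratio first becomes at most $\sqrt r$. This writes $\mu$ as a convex combination of similar copies of itself, with ratios in $(c\sqrt r,\sqrt r]$. Put $r'=(\Delta+2)\sqrt r$. The copies supported in $\widetilde Z^{(r')}$ have total weight at most $\mu(\widetilde Z^{(r')})$.

Any other copy has a point $x$ in its support such that $B(x,r')$ misses $\widetilde Z$. This ball contains the $r$-neighborhood of the copy's support. By Lemma F.2 and rescaling, the copy gives $Z^{(r)}$ mass at most $Nh(\sqrt r/c)$. Lemma F.1 then yields
$$\mu(Z^{(r)})\le\mu\big(\widetilde Z^{(r')}\big)+CNr^{\alpha_0/2}.$$
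The polynomial $\widetilde P$ involves only $k-1$ variables and has degree at most $CN^2$. The induction hypothesis bounds the first term by a constant times a power of $N$ times a positive power of $r$. This completes the induction, and the case $k=d$ is (3). □
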